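# On the Universality of Gaussian Smoothing

Claude

*Autonomous unpublished manuscript*

**Abstract.** Follow the Perturbed Leader is specified by a noise distribution, which is usually chosen and analyzed anew for each decision set. We prove that Gaussian noise is nearly optimal among all log-concave choices. On every online linear optimization problem in $\mathbb R^N$, replacing a log-concave perturbation by the Gaussian with the same covariance increases the coefficient of $\sqrt T$ in the worst-case regret by a factor of at most $O(\log N(\log\log N)^{1/4})$. The proof rests on a new fact about the Gaussian distribution. Any noise with Poincaré constant $\kappa$ can be brought within total variation distance $\epsilon$ of a Gaussian of variance $\tilde O(\kappa\log(N/\epsilon))$ by adding independent noise, and this variance is optimal up to an iterated logarithm. The regret comparison fails for general perturbations: on a subset of the Euclidean ball, a nearly sparse perturbation beats every log-concave one by a factor of $\tilde\Omega(N^{1/4})$. The exponent $1/4$ is the largest possible.

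## 1 Introduction

In online linear optimization, a learner repeatedly picks a point from a decision set and receives a linear reward chosen by an adversary. The two standard algorithms stabilize the best action in hindsight in different ways. Follow the Regularized Leader (FTRL) subtracts a convex penalty, and Follow the Perturbed Leader (FTPL) adds noise to the data. For FTRL there is a theory covering all symmetric problems at once: some regularizer always attains the minimax rate (Srebro et al., 2011; Gatmiry et al., 2024).

The theory of FTPL has proceeded one noise distribution at a time. Hannan (1957) used the uniform distribution on a cube, Kalai and Vempala (2005) also used exponential noise, and Gumbel noise reproduces the Hedge algorithm. Abernethy, Lee, Sinha and Tewari (2014) unified such algorithms as smoothings of the support function of the decision set, governed by a deviation parameter and a smoothness parameter. They proved that Gaussian smoothing is optimal on the simplex and the Euclidean ball, and gave a generic bound that carries a factor $N^{1/4}$. Gaussian noise has since been analyzed on combinatorial sets (Cohen and Hazan, 2015), on matrices (Kotłowski and Warmuth, 2015), and with anisotropic covariances (arXiv:2612.49037). These results leave open whether another noise distribution would do much better on the next decision set.

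We show that no log-concave distribution does (Theorem 5). For every decision set and every norm on the rewards, the Gaussian with the same covariance matches both smoothing parameters up to logarithmic factors. We also show that these parameters determine the asymptotic worst-case regret exactly (Theorem 4), so the comparison is between the algorithms themselves. In particular, the identity-covariance algorithm of Abernethy et al. nearly matches uniform, exponential, Laplace and Gumbel noise on all problems simultaneously. The generic analysis gives only a factor $N^{1/4}$, even with the best covariance (Proposition 10).

The difficulty is that the curvature of a smoothed function depends on much more than the covariance of the noise. Adding independent noise never increases the maximum curvature, so it would suffice to write a Gaussian as the given noise plus something independent. Cramér (1936) proved that this is impossible unless the given noise is already Gaussian. Our main technical result (Theorem 6) is that it is possible approximately, with only a logarithmic increase in variance, for every distribution that satisfies a Poincaré inequality.

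Some assumption on the noise is necessary. In Section 5 we give a decision set on which a bonus to one random coordinate, together with a little uniform noise, yields $O(\sqrt T)$ regret, while every log-concave perturbation loses nearly $N^{1/4}$.

The closest precedent that we know for Theorem 6 is the work of Lou et al. (2024), who transform particular one-dimensional location families into Gaussian ones. Such transformations can be applied coordinatewise, whereas our noise may have dependent coordinates. Gaussian noise is also known to be nearly optimal for private unbiased mean estimation (Nikolov and Tang, 2024), where its guarantee can be read off from its covariance.

Our proof borrows the heat-flow interpolation behind the HSI inequality of Ledoux et al. (2015), and its use of the Poincaré inequality is related to Courtade et al. (2019). For log-concave noise we rely on the Poincaré bound of Klartag (2023) and on a comparison of expected norms due to Bizeul and Klartag (2025).

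## 2 Preliminaries

### 2.1 Probability

Throughout, $N\ge3$, $|\cdot|$ is the Euclidean norm, and $c,C>0$ are universal constants whose values may change. We write $G$ for a standard Gaussian vector and $\gamma_v=\mathcal N(0,vI)$. Convolution is denoted by $*$, relative entropy by $\mathrm{KL}$, and total variation distance by $\mathrm{TV}$.

If $(A,B)$ is independent of $G$, joint convexity of relative entropy gives
$$\mathrm{KL}\big(A+\sqrt v\,G\;\big\|\;B+\sqrt v\,G\big)\le \frac{\mathbb E|A-B|^2}{2v}.\tag{1}$$

A distribution $\mu$ has *Poincaré constant* at most $\kappa$ if $\mathrm{Var}_\mu f\le\kappa\,\mathbb E_\mu|\nabla f|^2$ for all smooth $f\in L^2(\mu)$. Its covariance is then at most $\kappa I$. Poincaré constants are subadditive under convolution.

A distribution is *log-concave* if it has a log-concave density on its affine hull. It is *isotropic* if it has mean zero and covariance $I$.

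**Theorem 1 (Klartag, 2023).** *Let $\kappa_N$ be the supremum of the Poincaré constants of isotropic log-concave distributions on $\mathbb R^N$. Then $1\le\kappa_N\le C\log N$.*

### 2.2 Online Linear Optimization

The decision set $\mathcal X\subset\mathbb R^N$ is compact, convex and not a single point. The reward set $\mathcal Y$ is the unit ball of an arbitrary norm $\|\cdot\|$. In round $t$ the learner plays $w_t\in\mathcal X$, observes $\theta_t\in\mathcal Y$, and gains $\langle w_t,\theta_t\rangle$. With $\Theta_t=\sum_{s\le t}\theta_s$ and the baseline potential $\Phi(\Theta)=\max_{w\in\mathcal X}\langle w,\Theta\rangle$,
$$\mathrm{Regret}=\Phi(\Theta_T)-\sum_{t=1}^T\langle w_t,\theta_t\rangle .$$

Let $\mathcal D$ be a distribution with a finite mean, and let $\eta>0$. FTPL plays a maximizer of $\langle w,\Theta_{t-1}+\eta u\rangle$ with $u\sim\mathcal D$, breaking ties by a fixed measurable rule. We write $R_T(\mathcal D,\eta)$ for the supremum of its expected regret over sequences in $\mathcal Y^T$.

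## 3 Exact Regret via Smoothing Parameters

The smoothed potential is $\Phi_{\mathcal D}(\Theta)=\mathbb E_{u\sim\mathcal D}\,\Phi(\Theta+u)$. To avoid assuming differentiability, we measure curvature by second differences,
$$\delta_\theta f(\Theta)=f(\Theta+\theta)+f(\Theta-\theta)-2f(\Theta).$$
The following are the best constants in the smoothing framework of Abernethy et al. (2014, Section 3.2).

**Definition 2.** The *deviation* and *smoothness* parameters of $\mathcal D$ are
$$\alpha(\mathcal D)=\sup(\Phi_{\mathcal D}-\Phi)+\sup(\Phi-\Phi_{\mathcal D}),\qquad \beta(\mathcal D)=\sup_{\Theta,\ \theta\ne0}\frac{\delta_\theta\Phi_{\mathcal D}(\Theta)}{\|\theta\|^2}.$$
We set $\mathrm{Rate}(\mathcal D)=\sqrt{2\alpha(\mathcal D)\beta(\mathcal D)}$, with the value $\infty$ whenever $\beta(\mathcal D)=\infty$.

Since $\Phi$ is positively homogeneous, scaling the noise by $\eta$ multiplies $\alpha$ by $\eta$ and divides $\beta$ by $\eta$. Since second differences commute with averaging, $\beta(\mathcal D*\nu)\le\beta(\mathcal D)$ for every $\nu$ with a finite mean.

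**Lemma 3.** *If $\mathcal D$ has mean $m$, then $\sup(\Phi_{\mathcal D}-\Phi)=\Phi_{\mathcal D}(0)$ and $\alpha(\mathcal D)=\mathbb E\,\Phi(u)+\Phi(-m)$. Hence centering $\mathcal D$ does not increase $\alpha$ and does not change $\beta$.*

*Proof.* See Appendix A.1. ∎

If $\alpha(\mathcal D)=0$, then $\Phi_{\mathcal D}-\Phi$ is constant and the algorithm simply follows the leader. In every other case, the rate is the true coefficient of $\sqrt T$.

**Theorem 4.** *Suppose $\alpha(\mathcal D)>0$. Then $\inf_\eta R_T(\mathcal D,\eta)\le\mathrm{Rate}(\mathcal D)\sqrt T$ for every $T$, and*
$$\lim_{T\to\infty}\ \frac{\inf_{\eta>0}R_T(\mathcal D,\eta)}{\sqrt T}=\mathrm{Rate}(\mathcal D).$$

*Proof.* The upper bound is that of Abernethy et al. (2014). Both directions are proved in Appendix A.2. ∎

## 4 Gaussian Smoothing versus Log-Concave Smoothing

**Theorem 5.** *Let $\mathcal D$ be log-concave with covariance $\Sigma$, and let $\mathcal G=\mathcal N(0,\Sigma)$. For every decision set and every norm,*
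$$\alpha(\mathcal G)\le C\sqrt{\kappa_N\log N}\;\alpha(\mathcal D),\qquad \beta(\mathcal G)\le C\sqrt{\kappa_N\log N\log\log N}\;\beta(\mathcal D).$$
*Consequently,*
$$\mathrm{Rate}(\mathcal G)\le C\log N\,(\log\log N)^{1/4}\;\mathrm{Rate}(\mathcal D).$$

*Proof.* Suppose first that $\Sigma$ is invertible. By Lemma 3 we may center $\mathcal D$. Applying $\Sigma^{-1/2}$ to rewards and noise, and $\Sigma^{1/2}$ to decisions, gives an equivalent problem in which $\mathcal D$ is isotropic. The bound on $\alpha$ is then Lemma 7 below.

For the bound on $\beta$, Theorem 6 below provides a distribution $\nu$ and a variance $v\le C\kappa_N\log N\log\log N$ such that $\mathrm{TV}(\mathcal D*\nu,\gamma_v)\le\epsilon:=1/4$. Let $B=\beta(\gamma_1)$, which is finite (Abernethy et al., 2014, Section 4.3).

The function $\delta_\theta\Phi_{\gamma_v}$ takes values in $[0,\beta(\gamma_v)\|\theta\|^2]$. Averaging its translates against $\gamma_v$ gives $\delta_\theta\Phi_{\gamma_{2v}}$, and averaging them against $\mathcal D*\nu$ gives $\delta_\theta\Phi_{\mathcal D*\nu*\gamma_v}$. Therefore
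$$\beta(\gamma_{2v})\le\beta(\mathcal D*\nu*\gamma_v)+\epsilon\,\beta(\gamma_v)\le\beta(\mathcal D)+\epsilon\,\beta(\gamma_v).\tag{2}$$
By scaling, this reads $B/\sqrt{2v}\le\beta(\mathcal D)+B/(4\sqrt v)$. Hence $B\le3\sqrt v\,\beta(\mathcal D)$.

If $\Sigma$ is singular, apply the result to the log-concave distribution $\mathcal D*\gamma_t$ and let $t\to0$. We have $\beta(\mathcal D*\gamma_t)\le\beta(\mathcal D)$, and the smoothed potentials converge uniformly, so both inequalities pass to the limit. The last claim follows from Theorem 1. ∎

### 4.1 Approximate Factors of the Gaussian

We want to add independent noise to $\mu$ so that the sum is nearly Gaussian. If the added noise is itself Gaussian, inequality (1) calls for a variance of order $\kappa N$. The best choice has an exponentially better dependence on $N$.

**Theorem 6.** *Let $\mu$ be a distribution on $\mathbb R^N$ with Poincaré constant at most $\kappa$. For every $s\ge1$ there is a distribution $\nu$ with a finite second moment such that*
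$$\mathrm{KL}(\mu*\nu\,\|\,\gamma_{2\kappa s})\le\frac N4\exp\Big(-\frac{s-1}{\log(4s)}\Big).$$
*In particular, for $0<\epsilon\le1/4$ one can achieve $\mathrm{TV}(\mu*\nu,\gamma_v)\le\epsilon$ with*
$$v=C\kappa\,\log(N/\epsilon)\,\log\log(N/\epsilon).$$

We study the best $\nu$ for each target variance. Its optimality condition forces the remaining error to vary on the short scale of $\mu$, and a little more Gaussian smoothing removes a definite fraction of such an error.

*Proof.* By translation and scaling, assume that $\mu$ is centered and $\kappa=1/2$. Let $U=U_0+G_0$, where $U_0\sim\mu$ and $G_0\sim\gamma_{1/2}$ are independent. Then $U$ has Poincaré constant at most $1$. For $s\ge1$ define
$$h(s)=\inf_Z\ \mathrm{KL}(U+Z\,\|\,\gamma_s),$$
where $Z$ ranges over square-integrable random vectors independent of $(U_0,G_0)$. The function $h$ is non-increasing by data processing. Taking $Z\sim\gamma_{1/2}$ in (1) gives $h(1)\le\mathbb E|U_0|^2/2\le N/4$.

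**Step 1: a minimizer.** The variational formula for relative entropy gives
$$\mathrm{KL}(U+Z\,\|\,\gamma_s)\ge\frac{\mathbb E|U+Z|^2}{4s}-\frac N2\log2\ge\frac{\mathbb E|Z|^2}{4s}-\frac N2\log2 .$$
A minimizing sequence therefore has bounded second moments and is tight. Convolution is weakly continuous and relative entropy is weakly lower semicontinuous, so the infimum is attained.

Fix $s$ and a minimizer $Z$. Let $Y=U+Z$, let $\rho$ be its smooth positive density, and set
$$L=\log\frac{\rho}{\gamma_s},\qquad g(y)=\nabla L(y)=\nabla\log\rho(y)+\frac ys,\qquad J=\mathbb E|g(Y)|^2 .$$
With $V=U_0+Z$, we have
$$|\nabla\log\rho(y)|\le\frac{2\,\mathbb E\big[|V-y|\,e^{-|V-y|^2}\big]}{\mathbb E\,e^{-|V-y|^2}}\le2\,\mathbb E|V-y|,\tag{3}$$
because an increasing and a decreasing function of $|V-y|$ are negatively correlated. Thus $g$ grows at most linearly, and $J<\infty$.

**Step 2: the optimality condition.** Let $f:\mathbb R^N\to\mathbb R^N$ be bounded and measurable. For real $\lambda$, the vector $Z+\lambda f(Z)$ is a competitor to $Z$. Let $\rho^\lambda$ be the law of $Y+\lambda f(Z)$. Then
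$$h(s)\le\mathrm{KL}(\rho^\lambda\|\gamma_s)=\mathbb E\,L(Y+\lambda f(Z))+\mathrm{KL}(\rho^\lambda\|\rho).$$
By (1), the last term is at most $\lambda^2\,\mathbb E|f(Z)|^2$. By (3) and dominated convergence, the preceding term equals $h(s)+\lambda\,\mathbb E\langle g(Y),f(Z)\rangle+o(\lambda)$. Both signs of $\lambda$ are allowed, so $\mathbb E\langle g(Y),f(Z)\rangle=0$. As $f$ was arbitrary,
$$\mathbb E[g(Y)\mid Z]=0.\tag{4}$$

**Step 3: smoothing shrinks $g$.** For $t>0$ let $Y_t=Y+\sqrt t\,G$, with $G$ independent of everything else, and let $\rho_t$ be its density. Put
$$m_t(y)=\mathbb E[g(Y)\mid Y_t=y],\qquad M_t=\mathbb E|m_t(Y_t)|^2 .$$
Differentiating either factor of the convolution $\rho_t=\rho*\gamma_t$ gives
$$\nabla\log\rho_t(y)=\mathbb E[\nabla\log\rho(Y)\mid Y_t=y]=\frac{\mathbb E[Y\mid Y_t=y]-y}{t}.$$
It follows that
$$\nabla\log\frac{\rho_t}{\gamma_{s+t}}=\frac s{s+t}\,m_t.\tag{5}$$
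In particular $m_t$ grows at most linearly, by the argument for (3). We claim that
$$M_t\le\frac J{1+t}.\tag{6}$$

Let $\tilde m(y)=\mathbb E\,m_t(y+\sqrt t\,G)$ be the Gaussian smoothing of $m_t$. Its Jacobian is $\nabla\tilde m(y)=t^{-1/2}\,\mathbb E[m_t(y+\sqrt t\,G)G^\top]$. Bessel's inequality for the orthonormal system $1,G_1,\dots,G_N$ gives
$$|\tilde m(y)|^2+t\,\|\nabla\tilde m(y)\|_F^2\le\mathbb E|m_t(y+\sqrt t\,G)|^2,\tag{7}$$
where $\|\cdot\|_F$ is the Frobenius norm.

Let $Q=\mathbb E\big|\tilde m(Y)-\mathbb E[\tilde m(Y)\mid Z]\big|^2$. Clearly $Q\le\mathbb E|\tilde m(Y)|^2$. Given $Z$, the vector $Y$ is a translate of $U$, so the Poincaré inequality, applied to each coordinate of $\tilde m$, gives $Q\le\mathbb E\|\nabla\tilde m(Y)\|_F^2$. Integrating (7) against $\rho$ now yields $(1+t)Q\le M_t$. Finally, by (4) and Cauchy–Schwarz,
$$M_t=\mathbb E\langle g(Y),\tilde m(Y)\rangle=\mathbb E\big\langle g(Y),\,\tilde m(Y)-\mathbb E[\tilde m(Y)\mid Z]\big\rangle\le\sqrt{JQ}\le\sqrt{\frac{JM_t}{1+t}}.$$
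This proves (6).

**Step 4: a differential inequality.** Let $H(t)=\mathrm{KL}(\rho_t\|\gamma_{s+t})$. Then $H(0)=h(s)$, and $H(t)\to0$ as $t\to\infty$ by (1). De Bruijn's identity and (5) give
$$H'(t)=-\frac12\Big(\frac s{s+t}\Big)^2M_t\quad(t>0),\qquad H'(0)=-\frac J2 .$$
The identity holds at $t=0$ because $Y$ has a finite second moment and already contains the independent Gaussian $G_0$. Using (6) and splitting the integral at $t=s$,
$$h(s)\le\frac J2\int_0^\infty\frac{s^2\,dt}{(s+t)^2(1+t)}\le\frac J2\Big(\log(1+s)+\frac12\Big)\le\frac J2\log(4s).$$

The vector $Z+\sqrt t\,G$ is a competitor at variance $s+t$, so $h(s+t)\le H(t)$. Hence, for every $s\ge1$,
$$\limsup_{t\downarrow0}\frac{h(s+t)-h(s)}t\le-\frac J2\le-\frac{h(s)}{\log(4s)}.$$
If $h(s)=0$, the required bound is immediate. Otherwise $\log h$ is finite and non-increasing on $[1,s]$. It is then differentiable almost everywhere, and
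$$\log h(s)-\log h(1)\le\int_1^s(\log h)'\le-\frac{s-1}{\log(4s)}.$$
Taking $\nu$ to be the law of $G_0+Z$ proves the first claim. The second follows from Pinsker's inequality. ∎

### 4.2 The Deviation Parameter

The comparison of deviations follows Bizeul and Klartag (2025). We include a proof of the exact form that we use.

**Lemma 7.** *If $u$ is isotropic and log-concave and $\Phi$ is the support function of a compact convex set, then*
$$\mathbb E\,\Phi(G)\le C\sqrt{\kappa_N\log N}\ \mathbb E\,\Phi(u).$$

*Proof.* See Appendix B. ∎

### 4.3 Logarithmic Factors Are Necessary

**Proposition 8.** *Let $\mu$ be uniform on $[-1,1]^N$, which has Poincaré constant $4/\pi^2$.*

*(a) If $\mathrm{TV}(\mu*\nu,\gamma_v)\le\epsilon\le1/4$ for some $\nu$, then $v\ge c\log(N/\epsilon)$.*

*(b) Let $\mathcal X$ be the probability simplex and $\|\cdot\|$ the $\ell_1$ norm. Then $\mathrm{Rate}(\mu)\le1$, while every Gaussian has rate at least $c(\log N)^{1/4}$.*

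*Proof.* (a) Let $a=e^{-\pi^2v/2}$. Under every translate of $\mu$, the variables $\cos(\pi y_i)$ are independent with mean $0$. Under $\gamma_v$ they are independent with mean $a$. A single coordinate gives $a\le2\epsilon\le1/2$. Chebyshev's inequality for $\sum_i\cos(\pi y_i)$, with threshold $Na/2$, gives $1/4\ge1-8/(Na^2)$. Thus $a^3\le22\epsilon/N$, which together with $a\le1/2$ proves the claim.

(b) Clearly $\alpha(\mu)\le1$. Translating $\mu$ by $\theta$ changes it by at most $\|\theta\|_1/2$ in total variation, and $\langle w,\theta\rangle$ ranges over an interval of length at most $\|\theta\|_1$. Hence
$$\langle\nabla\Phi_\mu(\Theta+\theta)-\nabla\Phi_\mu(\Theta),\theta\rangle\le\|\theta\|_1^2/2,$$
and $\beta(\mu)\le1/2$.

Now let $u$ be a centered Gaussian with parameters $\alpha$ and $\beta<\infty$. Fix $i\ne j$, set $\Theta_i=\Theta_j=0$, and send the other coordinates of $\Theta$ to $-\infty$. The second difference with step $re_i$ gives
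$$\beta r^2\ge\mathbb E\,(r-|u_i-u_j|)_+\ge r-\mathbb E|u_i-u_j|.$$
Taking $r=1/(2\beta)$ shows that $\mathbb E|u_i-u_j|\ge1/(4\beta)$ for all pairs. By Sudakov's inequality, $\alpha=\mathbb E\max_iu_i\ge c\sqrt{\log N}/\beta$. ∎

So Theorem 6 is sharp up to its iterated logarithm. We have not determined the best power of $\log N$ in the comparison of rates. It lies between $1/4$ and $1$.

### 4.4 Convex Optimization and Estimation

Theorem 6 does not refer to a potential function, so it applies beyond online learning. Let $\mu,\nu,v,\epsilon$ be as in that theorem.

Inequality (2) does not use homogeneity. It therefore holds for the randomized smoothing of any Lipschitz convex objective $f$, as used by Duchi et al. (2012). If $f*\mu$ has smoothness $\beta$ and $f*\gamma_v$ has smoothness at most $B$, then $f*\gamma_{2v}$ has smoothness at most $\beta+\epsilon B$.

Similarly, a statistician who observes $\Theta+u$ with $u\sim\mu$ can add a sample of $\nu$ and run any procedure designed for noise $\gamma_v$. For every parameter set and every loss in $[0,1]$, the minimax risk under $\mu$ is thus at most $\epsilon$ plus the minimax risk under $\gamma_v$.

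## 5 Smoothing without Log-Concavity

### 5.1 A Polynomial Separation

Let $y_+$ and $y_-$ denote the coordinatewise positive and negative parts of $y$. Consider the Euclidean norm on rewards and the decision set
$$\mathcal X=\{w:\ |w_+|^2+N|w_-|^2\le1\},\qquad\text{so that}\qquad\Phi(y)=\sqrt{|y_+|^2+|y_-|^2/N}.$$
This is a slightly rounded version of the nonnegative part of the unit ball.

**Theorem 9.** *Let $\mathcal S$ be the law of $e_I+\xi$, where $I$ is a uniformly random coordinate and $\xi$ is independent and uniform in the Euclidean ball of radius $1/4$. On the problem above, $\mathrm{Rate}(\mathcal S)\le7$. Every log-concave $\mathcal D$, and in particular every Gaussian, has*
$$\mathrm{Rate}(\mathcal D)\ge c\,N^{1/4}/\sqrt{\log N}.$$

*Proof.* **Upper bound.** Lemma 3 gives $\alpha(\mathcal S)\le5/4+1/N\le2$. The function $\Phi^2/2$ has a $1$-Lipschitz gradient, so for $y\ne0$,
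$$\Phi(y+\theta)+\Phi(y-\theta)\le2\sqrt{\Phi(y)^2+|\theta|^2}\le2\Phi(y)+\frac{|\theta|^2}{\Phi(y)}.$$
Hence $\beta(\mathcal S)\le\sup_\Theta\mathbb E[1/\Phi(\Theta+\xi+e_I)]$.

Fix $\Theta$, let $y=\Theta+\xi$, and let $K=\{i:y_i<-1/2\}$. We split the average $\frac1N\sum_i1/\Phi(y+e_i)$ into three kinds of terms.

- If $i\notin K$, then $\Phi(y+e_i)\ge1/2$. These terms contribute at most $2$.
- If $i\in K$ and $|K|\ge2$, then $\Phi(y+e_i)\ge\frac12\sqrt{(|K|-1)/N}$. These terms contribute at most $2|K|/\sqrt{N(|K|-1)}\le3$.
- If $K=\{i\}$, this term contributes at most $N^{-1/2}\max_j|y+e_j|^{-1}$, because $\Phi\ge|\cdot|/\sqrt N$.

At most one index $j$ has $|\Theta+e_j|<1/2$, and all the others satisfy $|y+e_j|\ge1/4$. For the exceptional index, comparing volumes of balls gives
$$\mathbb E|y+e_j|^{-1}\le\mathbb E|\xi|^{-1}=\frac{4N}{N-1}\le6 .$$
The third contribution therefore has expectation at most $10/\sqrt N\le6$. Altogether $\beta(\mathcal S)\le11$ and $\mathrm{Rate}(\mathcal S)\le\sqrt{44}<7$.

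**Lower bound.** Center $\mathcal D$, and let $\sigma$ be the vector of standard deviations of its coordinates. If $\sigma=0$, then $\beta(\mathcal D)=\infty$, so assume $\sigma\ne0$.

The coordinates $u_i$ are log-concave, so $\mathbb P(|u_i|>t\sigma_i)\le e^{1-t}$ (Lovász and Vempala, 2007). This bounds their fourth moments by $C\sigma_i^4$, and Hölder's inequality gives $\mathbb E(u_i)_+=\frac12\mathbb E|u_i|\ge c\sigma_i$. Thus
$$\alpha(\mathcal D)\ge\mathbb E|u_+|\ge|\mathbb Eu_+|\ge c|\sigma|.$$

Let $\ell=\log(2eN)$ and $\Theta=-\ell\sigma$. The tail bound gives $\mathbb E(u_i-\ell\sigma_i)_+^2\le\sigma_i^2/N$. Hence
$$\mathbb E\,\Phi(\Theta+u)^2\le\frac{|\sigma|^2+\mathbb E|\Theta+u|^2}N=\frac{(\ell^2+2)|\sigma|^2}N=:r^2,$$
and $\Phi_{\mathcal D}(\Theta)\le r$. Some coordinate $j$ has $|\Theta_j|\le|\Theta|/\sqrt N\le r$. Since $\Phi_{\mathcal D}\ge\Phi\ge0$, the second difference at $\Theta$ with step $6re_j$ is at least $5r-2r$. So $\beta(\mathcal D)\ge1/(12r)$, and $\alpha(\mathcal D)\beta(\mathcal D)\ge c\sqrt N/\log N$. ∎

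### 5.2 General Bound

No larger exponent is possible. This follows from the generic Gaussian analysis of Duchi et al. (2012) and Abernethy et al. (2014), carried out in John's position.

**Proposition 10.** *For every decision set and every norm, there is a Gaussian $\mathcal G$ such that $\mathrm{Rate}(\mathcal G)\le\sqrt2\,N^{1/4}\,\mathrm{Rate}(\mathcal D)$ for all $\mathcal D$.*

*Proof.* By John's theorem, there are coordinates in which $\mathcal Y$ lies in the Euclidean unit ball and $I=\sum_jc_jy_jy_j^\top$, with $y_j\in\mathcal Y$, $c_j\ge0$ and $\sum_jc_j=N$. Take $\mathcal G=\gamma_1$ in these coordinates.

Let $\mathcal D$ be centered, with finite parameters $\alpha,\beta$ and rate $R$. The gradient of $\Phi_{\mathcal D}$ is Lipschitz, and its Laplacian is at most $N\beta$ almost everywhere. Hence, for all $\eta>0$,
$$\eta\,\mathbb E\,\Phi(G)\le\mathbb E\,\Phi_{\mathcal D}(\eta G)\le\alpha+\eta^2N\beta/2.$$
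Optimizing $\eta$ gives $\alpha(\mathcal G)\le\sqrt N\,R$.

Likewise, $\eta(\Phi(\theta)+\Phi(-\theta))\le2\alpha+\beta\eta^2$ for $\theta\in\mathcal Y$. So $\langle w,\theta\rangle$ ranges over an interval of length at most $2R$ as $w$ ranges over $\mathcal X$. It follows that
$$\theta^\top\nabla^2\Phi_{\mathcal G}(\Theta)\,\theta=\mathbb E\big[\langle\nabla\Phi(\Theta+G),\theta\rangle\langle G,\theta\rangle\big]\le R\,\mathbb E|\langle G,\theta\rangle|\le R .$$
Thus $\mathrm{Rate}(\mathcal G)^2\le2\sqrt N\,R^2$. ∎

## Appendix A. Smoothing Parameters

### A.1 Proof of Lemma 3

Subadditivity gives $\Phi_{\mathcal D}-\Phi\le\mathbb E\,\Phi(u)$, with equality at the origin. Jensen's inequality and subadditivity give
$$\Phi(\Theta)-\Phi_{\mathcal D}(\Theta)\le\Phi(\Theta)-\Phi(\Theta+m)\le\Phi(-m).$$

If $\Phi$ is differentiable at $x$, dominated convergence shows that $\Phi(\lambda x)-\Phi_{\mathcal D}(\lambda x)\to\langle\nabla\Phi(x),-m\rangle$ as $\lambda\to\infty$. Now let $x\to-m$ through points of differentiability. The gradients are bounded and $\langle\nabla\Phi(x),x\rangle=\Phi(x)$, so these limits tend to $\Phi(-m)$. This proves the formula for $\alpha$.

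Finally, $\Phi(u-m)\le\Phi(u)+\Phi(-m)$, and translating the noise only translates $\Phi_{\mathcal D}$. ∎

### A.2 Proof of Theorem 4

Write $\alpha,\beta$ for the parameters, $\Psi=\Phi_{\mathcal D}$, and $\Psi_\eta(\Theta)=\eta\Psi(\Theta/\eta)$. The expected action $w(\Theta)$ of FTPL at cumulative reward $\Theta$ is a subgradient of $\Psi_\eta$. Telescoping gives
$$\mathbb E\,\mathrm{Regret}=\Phi(\Theta_T)-\Psi_\eta(\Theta_T)+\Psi_\eta(0)+\sum_{t=1}^Td_t,\tag{8}$$
where $d_t=\Psi_\eta(\Theta_t)-\Psi_\eta(\Theta_{t-1})-\langle w(\Theta_{t-1}),\theta_t\rangle\ge0$.

**Upper bound.** Suppose $\beta<\infty$. For $\|\theta\|=1$, the function $t\mapsto\beta t^2/2-\Psi(x+t\theta)$ is continuous and midpoint convex, hence convex. So $\Psi$ has a $\beta$-Lipschitz derivative along every such line, and $d_t\le\beta\|\theta_t\|^2/(2\eta)$. By Lemma 3 and (8), the regret is at most $\alpha\eta+\beta T/(2\eta)$. Optimizing $\eta$ gives $\sqrt{2\alpha\beta T}$.

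**Lower bound.** Since $\Phi$ is not linear and $\Psi-\Phi$ is bounded, $\beta>0$. Fix $0<a<\alpha$ and $0<b<\beta$. By Lemma 3 there is $z\ne0$ with $\Phi(z)-\Psi(z)+\Psi(0)\ge a$.

There are also a point $x$, a direction $\theta$ with $\|\theta\|=1$, and $r>0$ such that the one-sided derivatives of $q(t)=\Psi(x+t\theta)$ satisfy $q'_-(r)-q'_+(0)\ge br$. Otherwise every such $q$ would have a $b$-Lipschitz derivative, contradicting $b<\beta$.

Suppose first that $\eta\le T^{2/3}$. Put $x_k=\eta x+k\theta$ and $p_k=\langle w(x_k),\theta\rangle$, which is a subgradient of $q$ at $k/\eta$. Then $p_{\lceil\eta r\rceil}-p_0\ge br$, so some $0\le k<\lceil\eta r\rceil$ has
$$p_{k+1}-p_k\ge\frac b{\eta+1/r}.$$
The adversary moves the cumulative reward to $x_k$, alternates between $\theta$ and $-\theta$ for as long as possible, and ends at $\eta z$. The two journeys take $O(\eta+1)=o(T)$ rounds. Each pair of alternating rounds adds $p_{k+1}-p_k$ to $\sum_td_t$. By (8), uniformly over such $\eta$,
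$$R_T(\mathcal D,\eta)\ge a\eta+(1-o(1))\frac{bT}{2(\eta+1/r)}\ge(1-o(1))\sqrt{2abT}-\frac ar .$$

Suppose next that $\eta>T^{2/3}$. The function $\lambda\mapsto\Phi(\lambda z)-\Psi_\eta(\lambda z)+\Psi_\eta(0)$ is concave on $[0,\infty)$, vanishes at $0$, and is at least $a\eta$ at $\lambda=\eta$. Moving to $\lambda z$ with $\lambda=\min\{\eta,T/\|z\|\}$ therefore forces regret at least $a\lambda$, which is at least $aT^{2/3}$ for large $T$.

Letting $a\uparrow\alpha$ and $b\uparrow\beta$ completes the proof. ∎

## Appendix B. Proof of Lemma 7

By truncation and renormalization, we may assume that $u$ has compact support. We use stochastic localization (Eldan, 2013) in the form presented by Klartag and Lehec (2025).

Let $\mu_t$ be the conditional law of $u$ given $(ru+B_r)_{r\le t}$, where $B$ is an independent Brownian motion. Then $\mu_t$ is log-concave. There is a Brownian motion $W$ in the observation filtration such that the mean $a_t$ and covariance $A_t$ of $\mu_t$ satisfy
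$$da_t=A_t\,dW_t,\qquad dA_t=\sum_iH_{i,t}\,dW_t^i-A_t^2\,dt,\qquad H_{i,t}=\mathbb E_{\mu_t}[\bar x_i\,\bar x\bar x^\top],$$
where $\bar x=x-a_t$, $a_0=0$ and $A_0=I$. Let $\tau$ be the first time at which $\|A_t-I\|_{\mathrm{op}}\ge1/2$.

**The covariance stays near $I$.** Before time $\tau$, the Poincaré constant of $\mu_t$ is at most $\frac32\kappa_N$. For a Euclidean unit vector $e$, let $S=\mathbb E_{\mu_t}[\langle\bar x,e\rangle\bar x\bar x^\top]$. Cauchy–Schwarz and the Poincaré inequality give
$$\|S\|_F^2=\mathrm{Cov}_{\mu_t}\big(\langle\bar x,e\rangle,\ \bar x^\top S\bar x\big)\le\sqrt{\tfrac32}\,\sqrt{\tfrac32\kappa_N\cdot6\|S\|_F^2}.$$
Since $e^\top\big(\sum_iH_{i,t}^2\big)e=\|S\|_F^2$, it follows that $\sum_iH_{i,t}^2\preceq14\kappa_NI$.

Let $P_t=\int_0^{t\wedge\tau}\sum_iH_{i,r}\,dW_r^i$. The second derivative of $\mathrm{Tr}\exp$ at a symmetric matrix $P$ in a symmetric direction $H$ is at most $\mathrm{Tr}(e^PH^2)$. By Itô's formula, $e^{-7\lambda^2\kappa_Nt}\,\mathrm{Tr}\,e^{\lambda P_t}$ is therefore a supermartingale for every real $\lambda$. The maximal inequality gives
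$$\mathbb P\Big(\sup_{t\le t_0}\|P_t\|_{\mathrm{op}}\ge\tfrac14\Big)\le2N\exp\Big(-\frac1{448\,\kappa_Nt_0}\Big).$$
Choose $t_0=1/(448\,\kappa_N\log(8N))$. The drift of $A_t$ up to time $\tau\wedge t_0$ has norm at most $\frac94t_0<\frac14$. Hence $\mathbb P(\tau\le t_0)\le1/4$.

**Comparison with Brownian motion.** Let $b_t=a_{t\wedge\tau}+W_t-W_{t\wedge\tau}$. Then $db_t=\Gamma_t\,dW_t$, where $\frac12I\preceq\Gamma_t\preceq\frac32I$. The function
$$F(t,y)=\mathbb E\,\Phi\big(y+\tfrac12\sqrt{t_0-t}\,G\big)$$
is convex and uniformly Lipschitz in $y$, and it satisfies $\partial_tF=-\frac18\Delta F$ for $t<t_0$. So $F(t,b_t)$ has drift $\frac12\mathrm{Tr}\big(\nabla^2F\,(\Gamma_t^2-\frac14I)\big)\ge0$, and
$$\tfrac12\sqrt{t_0}\,\mathbb E\,\Phi(G)\le\mathbb E\,\Phi(b_{t_0})\le\mathbb E\,\Phi(a_{t_0\wedge\tau})+\mathbb E\,\Phi(W_{t_0}-W_{t_0\wedge\tau}).$$

The first term on the right is at most $\mathbb E\,\Phi(u)$ by Jensen's inequality. By the strong Markov property and $\mathbb E\,\Phi(G)\ge0$, the second is at most $\mathbb P(\tau\le t_0)\sqrt{t_0}\,\mathbb E\,\Phi(G)$. Rearranging gives $\mathbb E\,\Phi(G)\le4t_0^{-1/2}\,\mathbb E\,\Phi(u)$. ∎
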